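\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\buchi}{B\"uchi}
\newcommand{\mc}{\mathcal{M}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\chk}{\mathcal{D}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\pmat}{\mathbf{P}}
\newcommand{\prob}{\mathfrak{P}}
\newcommand{\eval}{\upsilon}
\newcommand{\init}{\bar{s}}
\newcommand{\word}{\mathit{word}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\field}{\mathbb{F}}
\newcommand{\run}[1]{\xrightarrow{#1}}
\newcommand{\arun}[1]{\overset{#1}{\Longrightarrow}}

\begin{document}
\title{Quasi-Polynomial Equation Systems for Parametric Markov Chains Against
\buchi{} Automata Given with Their Complement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Li, Liu, Turrini, Hahn and Zhang express the probability that a parametric
Markov chain satisfies a fully partitioned \buchi{} automaton by an equation
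system, which they build in time linear in the chain.
We extend their theorem to arbitrary nondeterministic \buchi{} automata,
provided that an automaton for the complement is also given.
If the two automata have $n$ states in total, our system is built in time
$n^{O(\log n)}$ per transition of the chain, and it has a unique solution for
every graph-preserving evaluation.
Whether the probability is $0$, or $1$, is decided in time polynomial in $n$ per
transition.
For unambiguous automata no complement is needed, and both tasks take polynomial
time per transition.
The exponent $\log n$ is optimal up to a constant factor.
For a fixed chain with three states, linear systems with coefficients affine in
the parameter can need $n^{\Omega(\log n)}$ unknowns, and under the Exponential
Time Hypothesis the probability cannot be compared with a threshold in time
$n^{o(\log n)}$.
\end{abstract}

\section{Introduction}

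The transition probabilities of a stochastic model are often unknown, or left to
the designer. In a parametric Markov chain (PMC) they are functions of some
parameters, and parameter synthesis asks for values under which a property holds
with a prescribed probability. A common method is to describe this probability by
an equation system and to hand the system to a solver for real arithmetic.

For linear time properties, the size of the system depends on the automaton that
represents the property. Nondeterministic \buchi{} automata are the easiest to
obtain, but a word can have many accepting runs, so the probabilities of runs
cannot simply be added. Courcoubetis and Yannakakis~\cite{CY95} handle such
automata at a cost exponential in the number of states, and show that even
almost-sure acceptance is PSPACE-complete.

The exponential cost disappears when accepting runs are unique. Couvreur, Saheb
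and Sutre~\cite{CSS03} showed this for separated automata. Li, Liu, Turrini, Hahn
and Zhang~\cite{LLTHZ16} treat a PMC $\mc$ and a \emph{fully partitioned}
automaton $\aut$, that is, one in which every infinite word is accepted from
exactly one state. Their main theorem gives an equation system for the acceptance
probability, valid for all graph-preserving evaluations. The system is built, and
positivity of the probability is decided, in time $O(|\mc|\cdot|\aut|)$, where
$|\mc|$ is the number of transitions.

A fully partitioned automaton has a second feature: exchanging its initial and
non-initial states gives an automaton for the complement. In this paper we show
that this feature alone is enough to avoid the exponential cost. A
\emph{complementary pair} consists of two \buchi{} automata, of any shape and any
degree of ambiguity, whose languages are complements of each other. Such a pair is
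obtained from any translation of a logic into \buchi{} automata by applying it to a
formula and to its negation. For a pair with $n$ states in total, and for
graph-preserving evaluations, we prove the following.
\begin{itemize}
\item Whether the probability is $0$, and whether it is $1$, can be decided in time
$|\mc|\cdot n^{O(1)}$ (Theorem~\ref{thm:qual}).
\item A uniquely solvable linear system for the probability can be built in time
$|\mc|\cdot n^{O(\log n)}$ (Theorem~\ref{thm:main}).
\item The exponent $\log n$ cannot be improved by more than a constant factor
(Theorem~\ref{thm:lower}). This is unconditional for the number of unknowns of
linear systems with affine coefficients. For arbitrary algorithms that compare the
probability with a threshold, it holds under the Exponential Time Hypothesis.
\end{itemize}
As far as we know, the best earlier bounds for complementary pairs were the
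exponential ones for a single automaton. Our method also covers every unambiguous
automaton, without a complement, and then both upper bounds are
$|\mc|\cdot n^{O(1)}$. The bounds that are linear in $|\mc|$ concern the
qualitative questions and the construction of the system, not its solution. Finding
parameter values is complete for the existential theory of the reals already for
reachability with non-strict thresholds~\cite{JKPW21}.

\paragraph{Related Work.}
Baier, Kiefer, Klein, M\"uller and Worrell~\cite{BKKMW23} gave a polynomial
algorithm for Markov chains and unambiguous automata, and Kiefer and
Widdershoven~\cite{KW19} a faster one. These algorithms find the relevant components
of the product by solving linear systems whose dimension grows with the chain. In
our construction, the dimension of all linear algebra depends only on the automata.
Other specifications with efficient algorithms are alternating \buchi{}
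automata, which are handled within the bounds known for LTL~\cite{BRV04}, and
saturated families of deterministic finite automata, which take polynomial
time~\cite{BKS26}.

One cannot pass from complementary pairs to unambiguous automata at polynomial
cost. On finite words, G\"o\"os, Kiefer and Yuan~\cite{GKY22} proved a lower bound of
$n^{\Omega(\log n)}$ states, using Razborov's analysis of sparse set
disjointness~\cite{Raz90}, and they report only exponential upper bounds. Our lower
bound starts from the same idea. We replace the random separating sets by an
explicit construction and iterate it to simulate computations.

Our upper bounds also use known tools. Lemma~\ref{lem:factor} is the communication
protocol of Aho, Ullman and Yannakakis~\cite{AUY83}, applied to automata. The basis
computations follow Sch\"utzenberger~\cite{Sch61} and Tzeng~\cite{Tze92}, and testing
dependence through an explicit matrix factorisation is familiar from the rank-based
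approach to dynamic programming~\cite{BCKN15}. The analysis of bottom components
uses \buchi's Ramsey argument~\cite{Buc62}, chains of loops with alternating
acceptance in the style of Wagner~\cite{Wag79}, and a theorem of
Jecker~\cite{Jec21} that bounds the length of such chains.

\section{Preliminaries}

Logarithms are to base $2$. The expression $[\Psi]$ is $1$ if the statement $\Psi$
holds and $0$ otherwise. The empty word is $\varepsilon$.

\paragraph*{\buchi{} Automata.}
A \emph{\buchi{} automaton} is a tuple $\aut=(\Sigma,Q,T,Q_0,\mathit{Acc})$ with
transitions $T\subseteq Q\times\Sigma\times Q$, initial states $Q_0\subseteq Q$ and
accepting transitions $\mathit{Acc}\subseteq T$. An infinite run is \emph{accepting}
if it uses $\mathit{Acc}$ infinitely often. For $w\in\Sigma^\omega$, let $\acc(w)$ be
the set of states from which there is an accepting run on $w$. The language
$\lang(\aut)$ consists of the words $w$ with $\acc(w)\cap Q_0\neq\emptyset$. The
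automaton is \emph{unambiguous} if every word has at most one accepting run starting
in $Q_0$. Generalised automata with $j$ accepting sets are covered by the usual
counter construction, which multiplies the number of states by $j$ and preserves
unambiguity.

For $x\in\Sigma^*$, we write $p\run{x}q$ if there is a run on $x$ from $p$ to $q$,
and $p\arun{x}q$ if some such run uses an accepting transition. The set of states
reached from $Q_0$ on $x$ is $R(x)$.

\paragraph*{Transition Matrices.}
Let $n=|Q|$. For $x\in\Sigma^*$, let $h(x)$ be the Boolean matrix indexed by
$Q\times\{0,1\}$ defined as follows. Its entry at $((p,i),(q,j))$ is $1$ if there is a
run on $x$ from $p$ to $q$ with $j=\max(i,[\text{the run uses }\mathit{Acc}])$. Then
$h(xy)=h(x)h(y)$ for the Boolean product. The entries at $((p,1),(q,1))$ and
$((p,0),(q,1))$ express $p\run{x}q$ and $p\arun{x}q$, respectively.

A matrix $H$ is \emph{idempotent} if $HH=H$. Idempotents are partially ordered by
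setting $G\le H$ if $GH=HG=G$. We use four facts.
\begin{description}
\item[(F1)] If $x_i,y_i$ are non-empty words with $h(x_i)=h(y_i)$ for all $i$, then
$\acc(x_0x_1\cdots)=\acc(y_0y_1\cdots)$. Indeed, a run can be replaced block by block.
\item[(F2)] If $y\neq\varepsilon$ and $h(y)$ is idempotent, then $q\in\acc(y^\omega)$
if and only if $q\run{y}g\arun{y}g$ for some state $g$. For the forward direction,
take a state $g$ that an accepting run visits at infinitely many block boundaries.
\item[(F3)] Every Boolean $N\times N$ matrix has a unique idempotent among its
positive powers, and it can be computed in time polynomial in $N$. The sequence of
powers has preperiod at most $2^{N^2}$ and a period dividing $N!$~\cite{Kim82}, so
repeated squaring with exponent $N!\,2^{N^2}$ suffices.
\item[(F4)] A strictly decreasing chain of idempotent Boolean $N\times N$ matrices
has at most $(N^2+N+2)/2$ elements~\cite[Theorem~2]{Jec21}.
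\end{description}

\section{Parametric Markov Chains and Their Specifications}

\subsection{Parametric Markov Chains}

\begin{definition}
A \emph{PMC} is a tuple $\mc=(S,E,\lambda,\init,V,\pmat)$. Here $(S,E)$ is a finite
directed graph in which every state has a successor, $\lambda\colon S\to\Sigma$ is a
labelling, $\init\in S$ is the initial state, $V$ is a finite set of parameters, and
$\pmat$ assigns to each edge a rational function over $V$. An evaluation
$\eval\colon V\to\mathbb{R}$ is \emph{graph-preserving} if the value
$\pmat_\eval(s,t)$ is defined and positive for each $(s,t)\in E$, and the values of the
edges leaving each state sum to $1$.
\end{definition}

As in~\cite{LLTHZ16}, only graph-preserving evaluations are considered. We put
$|\mc|=|E|$. An infinite path $\pi=s_0s_1\cdots$ has the word
$\word(\pi)=\lambda(s_0)\lambda(s_1)\cdots$. For a finite path we omit the last label,
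so $\word(s_0\cdots s_j)=\lambda(s_0)\cdots\lambda(s_{j-1})$. With this convention,
joining two paths concatenates their words. We write $\prob^{\mc_\eval}(\lang)$ for the
probability, under $\eval$, that the path from $\init$ has its word in $\lang$.

A \emph{BSCC} is a strongly connected component of $(S,E)$ that no edge leaves. Almost
every path enters a BSCC and then traverses each finite path of that BSCC infinitely
often.

\subsection{Specifications}

\begin{definition}\label{def:spec}
A \emph{specification of size $n$} for $\lang\subseteq\Sigma^\omega$ is one of the
following:
\begin{description}
\item[(U)] an unambiguous \buchi{} automaton for $\lang$ with $n$ states;
\item[(C)] a \emph{complementary pair}, that is, \buchi{} automata $\aut^+$ for $\lang$
and $\aut^-$ for $\Sigma^\omega\setminus\lang$ with $n$ states in total.
\end{description}
We put $d=n$ in case \emph{(U)} and $d=n^{1+\log n}$ in case \emph{(C)}.
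\end{definition}

The algorithms assume, and do not test, that their input is a specification. A fully
partitioned automaton falls under both cases. It is unambiguous because each state of
an accepting run is determined by the remaining suffix, and its complement is accepted
from $Q\setminus Q_0$.

In case (C) we regard the pair as one automaton whose state set is the disjoint union
$Q=Q^+\cup Q^-$ of two non-empty sets. The notations $h$, $\acc$ and $R$ refer to this
union, and $R^\pm(u)=R(u)\cap Q^\pm$. In case (U) we put $Q^+=Q$ and $R^+=R$. In both
cases,
\[
uw\in\lang \quad\Longleftrightarrow\quad R^+(u)\cap\acc(w)\neq\emptyset .
\]
For $w,w'\in\Sigma^\omega$ we write $w\equiv w'$ if $[uw\in\lang]=[uw'\in\lang]$ for all
$u\in\Sigma^*$. This equivalence holds whenever $\acc(w)=\acc(w')$, and it is preserved
when both words are given the same prefix.

We discard the letters that label no state, so $|\Sigma|\le|\mc|$, and we assume
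$n\ge2$. Running times refer to a random access machine with logarithmic word size. The
functions $\pmat(s,t)$ are treated as symbols and are never evaluated or expanded.

\subsection{From \buchi{} Automata to Linear Representations}

We first show that the infinite matrix with entries $[uw\in\lang]$ has a small and
computable factorisation.

\begin{lemma}\label{lem:factor}
There are a set $\Theta$ with $|\Theta|\le d$ and maps
$f\colon\Sigma^*\to\{0,1\}^\Theta$ and $g\colon\Sigma^\omega\to\{0,1\}^\Theta$ such that
\[
[uw\in\lang]=\sum_{\theta\in\Theta}f_\theta(u)\,g_\theta(w)
\qquad\text{for all }u\in\Sigma^*,\ w\in\Sigma^\omega .
\]
After preprocessing in time $|\Sigma|\cdot d^{O(1)}$, the vector $f(u)$ can be computed
from $R^+(u)$ in time $d^{O(1)}$.
\end{lemma}

\begin{proof}
In case (U), the set $R(u)\cap\acc(w)$ has at most one element. Take $\Theta=Q$,
$f_q(u)=[q\in R(u)]$ and $g_q(w)=[q\in\acc(w)]$.

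In case (C), call $p\in Q^+$ and $q\in Q^-$ \emph{rivals} if $p,q\in R(u)$ for some word
$u$. A search in the product of $\aut^+$ and $\aut^-$ finds all rivals. No word $w$ is
accepted from two rivals, since both automata would then accept $uw$. Let
$N(p)\subseteq Q^-$ be the set of rivals of $p$.

For a non-empty $X\subseteq Q^-$, call $p\in Q^+$ \emph{light for $X$} if
$|X\cap N(p)|\le|X|/2$, and \emph{heavy for $X$} otherwise. Put $X/p=X\cap N(p)$ if $p$
is light, and $X/p=X\setminus N(p)$ if $p$ is heavy. In both cases $|X/p|\le|X|/2$.

Fix an order on $Q^+$. Given $u$ and $w$, start with $X=Q^-$ and repeat the following
while $X\neq\emptyset$. Select the least light state of $R^+(u)$. If there is none,
select the least heavy state of $\acc(w)\cap Q^+$. If there is none either, \emph{fail}.
Otherwise replace $X$ by $X/p$, where $p$ is the selected state.

This procedure reaches $X=\emptyset$ if and only if $uw\in\lang$. If $uw\in\lang$, some
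state lies in $R^+(u)\cap\acc(w)$. At every step this state is light or heavy, so the
procedure never fails. For the converse, we check that $R^-(u)\cap\acc(w)\subseteq X$
holds throughout. A selected light state $p$ lies in $R^+(u)$, so
$R^-(u)\subseteq N(p)$. A selected heavy state $p$ lies in $\acc(w)$, so
$\acc(w)\cap N(p)=\emptyset$. Hence $X=\emptyset$ implies that $\aut^-$ rejects $uw$.

Let $\Theta$ consist of the sequences $\theta=p_1\cdots p_j$ over $Q^+$ for which the
sets $X_0=Q^-$ and $X_i=X_{i-1}/p_i$ become empty for the first time at $i=j$. These
sequences have length at most $1+\log n$, and none is a prefix of another. So
$|\Theta|\le d$. Define $f$ and $g$ as follows, where in step $i$ the words light and
heavy refer to $X_{i-1}$.
\begin{itemize}
\item $f_\theta(u)=1$ if, for each $i$, either $p_i$ is the least light state of
$R^+(u)$, or $p_i$ is heavy and $R^+(u)$ has no light state.
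\item $g_\theta(w)=1$ if each heavy $p_i$ is the least heavy state of $\acc(w)\cap Q^+$.
\end{itemize}
Then $f_\theta(u)g_\theta(w)=1$ exactly when the procedure selects the sequence
$\theta$. This proves the identity, and the time bound follows by enumerating $\Theta$.
\qed
\end{proof}

The vector $f(ua)$ need not depend linearly on $f(u)$. However, every linear relation
among the vectors $f(u)$ also holds among the functions $w\mapsto[uw\in\lang]$, and this
is all we need.

\begin{lemma}\label{lem:rep}
There are words $u_1=\varepsilon,u_2,\dots,u_r$ with $r\le d+1$ and rational matrices
$D_a$, for $a\in\Sigma$, such that the column vector
\[
F(w)=\bigl(1,[u_1w\in\lang],\dots,[u_rw\in\lang]\bigr),
\]
with coordinates numbered $0,\dots,r$, satisfies $F(aw)=D_aF(w)$ for all $a\in\Sigma$
and $w\in\Sigma^\omega$. The span of $F(\Sigma^\omega)$ has dimension at most $d+1$. The
sets $R^+(u_i)$ and the matrices $D_a$ can be computed in time $|\Sigma|\cdot d^{O(1)}$.
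\end{lemma}

\begin{proof}
Start with the list $u_1=\varepsilon$, and store each word $u$ through $R^+(u)$. For each
listed $u_i$ and each letter $a$, append $u_ia$ to the list if $f(u_ia)$ is not in the
span of the vectors $f(u_j)$ listed so far. At most $d$ words are appended. At the end we
can write $f(u_ia)=\sum_{j=1}^r D_a(i,j)f(u_j)$. Taking the inner product with $g(w)$
gives
\[
[u_iaw\in\lang]=\sum_{j=1}^r D_a(i,j)\,[u_jw\in\lang].
\]
Complete $D_a$ by $D_a(0,0)=1$ and by zeros elsewhere in row $0$ and column $0$. All
linear algebra is done on $0/1$ vectors of dimension at most $d$, so by Cramer's rule the
coefficients have $d^{O(1)}$ bits. Finally, $F(w)$ is a linear image of $(1,g(w))$, which
bounds the dimension.
\qed
\end{proof}

For $x=a_1\cdots a_j$ we put $D_x=D_{a_1}\cdots D_{a_j}$, so that $F(xw)=D_xF(w)$.

\section{Parameter Synthesis Algorithm}

We fix a PMC $\mc$ and a specification of size $n$ for $\lang$. The matrices $D_a$ do not
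determine the probability of $\lang$. For instance, they can all be the identity when
membership in $\lang$ does not depend on finite prefixes. We therefore have to analyse
the BSCCs of $\mc$.

In each BSCC $K$ choose a state $s_K$, and let $C_K$ be the set of words of the finite
paths from $s_K$ to $s_K$. It contains $\varepsilon$ and is closed under concatenation.

\begin{definition}[Stable word]
A non-empty word $e\in C_K$ is \emph{stable} if $h(e)$ is idempotent and
$(exe)^\omega\equiv e^\omega$ for every $x\in C_K$.
\end{definition}

Once a stable word has been read, membership in $\lang$ is almost surely decided.

\begin{lemma}\label{lem:stable}
Let $e\in C_K$ be stable.
\begin{enumerate}
\item For every $v\in C_K$ we have $e\,v\,e^\omega\equiv e^\omega$.
\item Under every graph-preserving evaluation, almost every path $\pi$ from $s_K$
satisfies $e\cdot\word(\pi)\equiv e^\omega$.
\end{enumerate}
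\end{lemma}

\begin{proof}
Among the non-empty words $m\in C_K$ such that $h(m)$ is idempotent and $h(m)\le h(e)$,
choose one with $h(m)$ minimal. If $v\in C_K$ and $h(mvm)$ is idempotent, then
$h(mvm)\le h(m)$, and so $h(mvm)=h(m)$.

Let $v\in C_K$. Every positive power of $mevm$ lies in $mC_Km$, so
$h((mevm)^j)=h(m)$ for some $j\ge1$. Moreover $h(mm)=h(m)=h(me)$. Using (F1) twice, and
then stability with $x=vm$, we obtain
\begin{equation}\label{eq:loop}
ev\,m^\omega\;\equiv\;evm\,(mevm)^\omega\;=\;(evmm)^\omega\;\equiv\;(evme)^\omega
\;\equiv\;e^\omega .
\end{equation}
Since $h(em)=h(m)$, the case $v=\varepsilon$ gives
$m^\omega\equiv em^\omega\equiv e^\omega$. Therefore
$ev\,e^\omega\equiv ev\,m^\omega\equiv e^\omega$, which is the first claim.

Fix a cycle at $s_K$ with word $mm$. Almost every path $\pi$ from $s_K$ traverses it
infinitely often, and then
\[
\word(\pi)=v_0m\,(mv_1m)\,(mv_2m)\cdots\qquad\text{with all }v_i\in C_K .
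\]
By Ramsey's theorem, the blocks $mv_im$ can be grouped, from some point on, into
consecutive groups that all have the same idempotent image under $h$. Each group lies in
$mC_Km$, so this image is $h(m)$. By (F1), $\word(\pi)\equiv v\,m^\omega$ for some
$v\in C_K$, and \eqref{eq:loop} gives the second claim.
\qed
\end{proof}

The word $m$ is used only in this proof. The algorithm needs a stable word, and of that
word, which may be very long, it needs only the matrix.

\begin{lemma}\label{lem:compute}
Every BSCC $K$ has a stable word $e_K$. The matrices $h(e_K)$ of such words can be
computed, for all $K$ together, in time $|\mc|\cdot n^{O(1)}$.
\end{lemma}

The algorithm repeatedly replaces $e$ by an idempotent power of some $exe$, and (F4)
bounds the number of rounds. In case (C) the complement makes each round easy: a
violation of stability is witnessed by two \emph{accepting} runs, one in each automaton,
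so it can be found by graph search. The proof is in the appendix.

Fix these words $e_K$, and for each $K$ a cycle $\gamma_K$ at $s_K$ with word $e_K$. The
set of \emph{lassos} of a state $s$ is
\[
\Lambda_s=\{\,\word(\rho)\,e_K^\omega \mid K\text{ is a BSCC and }\rho
\text{ is a finite path from $s$ to $s_K$}\,\}.
\]

\begin{corollary}\label{cor:lasso}
Fix a graph-preserving evaluation. If a finite path $\rho$ ends with $\gamma_K$, then
\begin{enumerate}
\item $\word(\rho)\,w\equiv\word(\rho)\,e_K^\omega$ for every $w\in\Lambda_{s_K}$, and
\item $\word(\pi)\equiv\word(\rho)\,e_K^\omega$ for almost every path $\pi$ extending
$\rho$.
\end{enumerate}
Moreover, the word of almost every path from a state $s$ is equivalent to a lasso of $s$.
\end{corollary}

\begin{proof}
The word of $\rho$ ends with $e_K$, and $\Lambda_{s_K}=C_Ke_K^\omega$ because no edge
leaves $K$. So both items follow from Lemma~\ref{lem:stable}, the second one by the Markov
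property. Almost every path has a prefix that ends with some $\gamma_K$, and there are
only countably many such prefixes. This gives the last claim.
\qed
\end{proof}

\begin{theorem}\label{thm:qual}
Let $\mc$ be a PMC and let $\lang$ have a specification of size $n$, of type \emph{(U)} or
\emph{(C)}. For every graph-preserving evaluation $\eval$,
\[
\prob^{\mc_\eval}(\lang)>0\iff\Lambda_{\init}\cap\lang\neq\emptyset,
\qquad
\prob^{\mc_\eval}(\lang)=1\iff\Lambda_{\init}\subseteq\lang .
\]
Both conditions can be decided in time $|\mc|\cdot n^{O(1)}$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:lasso}, the word of almost every path from $\init$ is equivalent to a
lasso of $\init$. Conversely, consider a lasso $\word(\rho)e_K^\omega$ of $\init$. With
positive probability the path starts with $\rho$ followed by $\gamma_K$, and then its word
is almost surely equivalent to that lasso. Both equivalences follow.

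By (F2), the matrix $h(e_K)$ determines $\acc(e_K^\omega)$. An automaton of the
specification accepts a lasso of $\init$ if and only if, in its product with the graph of
$\mc$, some $(q,s_K)$ with $q\in\acc(e_K^\omega)$ is reachable from some $(q_0,\init)$ with
$q_0$ initial. This decides the first condition. Applied to $\aut^-$, it decides the
second condition in case (C). In case (U), the second condition says that coordinates $0$
and $1$ agree on $F(\Lambda_{\init})$. It suffices to check this on a basis, which
Lemma~\ref{lem:bases} below computes in time $|\mc|\cdot n^{O(1)}$.
\qed
\end{proof}

To obtain the exact probability, we keep at each state only a basis of its lassos.

\begin{lemma}\label{lem:bases}
In time $|\mc|\cdot d^{O(1)}$ one can compute, for each $s\in S$, a basis
$B_s\subseteq F(\Lambda_s)$ of the span of $F(\Lambda_s)$, together with rational numbers
$c_{s,t}(\beta,\beta')$ such that
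\begin{equation}\label{eq:coeff}
D_{\lambda(s)}\,\beta'=\sum_{\beta\in B_s}c_{s,t}(\beta,\beta')\,\beta
\qquad\text{for all }(s,t)\in E,\ \beta'\in B_t .
\end{equation}
\end{lemma}

\begin{proof}
The vector $F(e_K^\omega)$ is computed from $\acc(e_K^\omega)$ and the sets $R^+(u_i)$.
Start with empty sets and insert this vector into $B_{s_K}$, for each $K$. Whenever a
vector $\beta'$ is inserted into some $B_t$, consider each edge $(s,t)$, and insert
$D_{\lambda(s)}\beta'$ into $B_s$ unless it is already in the span of $B_s$.

Since $\lambda(s)\Lambda_t\subseteq\Lambda_s$, the set $B_s$ remains an independent subset
of $F(\Lambda_s)$. At the end, induction on the length of $\rho$ shows that its span
contains $F(\word(\rho)e_K^\omega)$ for every path $\rho$ from $s$ to $s_K$. By
Lemma~\ref{lem:rep}, each edge is considered at most $d+1$ times. The span tests and the
computation of the coefficients involve only $0/1$ vectors of dimension at most $d+2$.
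\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mc$ be a PMC and let $\lang$ have a specification of size $n$. Consider the system
\begin{alignat}{2}
\mu(\beta,s)&=\sum_{t:(s,t)\in E}\pmat(s,t)\sum_{\beta'\in B_t}
c_{s,t}(\beta,\beta')\,\mu(\beta',t)
&\qquad&\forall s\in S,\ \beta\in B_s,\label{eq:step}\\
\sum_{\beta\in B_s}\mu(\beta,s)&=1&&\forall s\in S.\label{eq:norm}
\end{alignat}
For every graph-preserving evaluation $\eval$ it has exactly one real solution, and this
solution satisfies
\begin{equation}\label{eq:value}
\prob^{\mc_\eval}(\lang)=\sum_{\beta\in B_{\init}}\beta_1\,\mu(\beta,\init),
\end{equation}
where $\beta_1\in\{0,1\}$ is coordinate $1$ of $\beta$. The system has at most $(d+1)|S|$
unknowns. It is built in time $|\mc|\cdot n^{O(\log n)}$ for a complementary pair, and in
time $|\mc|\cdot n^{O(1)}$ for an unambiguous automaton.
\end{theorem}

\begin{proof}
The bounds follow from Lemmas~\ref{lem:rep} and~\ref{lem:bases}. Fix $\eval$ and put
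$x_s=\sum_{\beta\in B_s}\mu(\beta,s)\beta$. Each $B_s$ is independent, and each of its
vectors has coordinate $0$ equal to $1$. By \eqref{eq:coeff}, the solutions $\mu$ therefore
correspond bijectively to the families $(x_s)_{s\in S}$ with
\begin{equation}\label{eq:vector}
x_s\in\operatorname{span}B_s,\qquad (x_s)_0=1,\qquad
x_s=\sum_{t:(s,t)\in E}\pmat_\eval(s,t)\,D_{\lambda(s)}\,x_t .
\end{equation}
Let $z_s$ be the expectation of $F(\word(\pi))$ over the paths $\pi$ from $s$. Since
$u_1=\varepsilon$, coordinate $1$ of $z_{\init}$ is $\prob^{\mc_\eval}(\lang)$. So it
suffices to show that $(z_s)_{s\in S}$ is the only family satisfying \eqref{eq:vector}.

\emph{Existence.} Equivalent words have the same image under $F$. By
Corollary~\ref{cor:lasso}, $F(\word(\pi))$ lies almost surely in $F(\Lambda_s)$, so
$z_s\in\operatorname{span}B_s$. Clearly $(z_s)_0=1$. The last condition follows from the
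Markov property and $F(aw)=D_aF(w)$.

\emph{Uniqueness.} Let $\mu$ be a solution and $(x_s)_{s\in S}$ its family. For
$\beta\in B_t$, choose $w_{\beta,t}\in\Lambda_t$ with $F(w_{\beta,t})=\beta$. For a random
path $\pi=s_0s_1\cdots$ from $s$, put $y_j=\word(s_0\cdots s_j)$ and
\[
\xi_j\;=\;D_{y_j}\,x_{s_j}\;=\;\sum_{\beta\in B_{s_j}}\mu(\beta,s_j)\,F(y_j\,w_{\beta,s_j}).
\]
The first expression and \eqref{eq:vector} show that $(\xi_j)_{j\ge0}$ is a martingale. The
second shows that it is bounded, because $F$ takes values in $\{0,1\}^{r+1}$.

Let $\tau$ be the least $j$ such that $s_0\cdots s_j$ ends with some $\gamma_K$. This
stopping time is almost surely finite. For the corresponding $K$ we have $s_\tau=s_K$, and
by Corollary~\ref{cor:lasso}(1) every vector $F(y_\tau w_{\beta,s_\tau})$ equals
$F(y_\tau e_K^\omega)$. By \eqref{eq:norm} and Corollary~\ref{cor:lasso}(2), almost surely
\[
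\xi_\tau=F(y_\tau e_K^\omega)=F(\word(\pi)).
\]
The optional stopping theorem for bounded martingales gives
$x_s=\xi_0=\mathbb{E}[\xi_\tau]=z_s$.
\qed
\end{proof}

Parameter synthesis for a target interval $J$ thus amounts to one existential query over
the reals. The query consists of the conditions for a graph-preserving evaluation, the
equations \eqref{eq:step} and \eqref{eq:norm}, and the requirement that the right-hand side
of \eqref{eq:value} lies in $J$. Further constraints, such as the bounds of an interval
Markov chain, can be added. The unknowns are coordinates in a basis and may be negative,
so they must not be restricted to $[0,1]$. For a chain with rational probabilities and no
parameters, solving the system gives the exact probability in time polynomial in $d$ and
the encoding of the chain.

\begin{example}
Let $\mc$ have states $a$ and $b$, each labelled by itself, with $a$ initial. From both
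states it moves to $a$ with probability $p$ and to $b$ with probability $1-p$. Let $\lang$
consist of the words whose second letter is $a$ and which contain infinitely many $b$. The
words $\varepsilon,a,aa$ give a map $F$ with $F(\sigma w)=D_\sigma F(w)$ for suitable
$D_a,D_b$. A power $e$ of $a$ is not stable, because $(e\,ab\,e)^\omega\not\equiv e^\omega$.
Hence all lassos contain infinitely many $b$, and $B_a=\{\beta,\beta'\}$ with
$\beta=(1,1,1,1)$ and $\beta'=(1,0,1,1)$. The system contains the equations
\[
\mu(\beta,a)=p\cdot\bigl(\mu(\beta,a)+\mu(\beta',a)\bigr),\qquad
\mu(\beta,a)+\mu(\beta',a)=1,
\]
so the probability of $\lang$ is $\mu(\beta,a)=p$.
\end{example}

The two theorems apply to any translation into \buchi{} automata, used as a black box.

\begin{corollary}
Suppose that, for each formula $\varphi$ of some linear time logic, \buchi{} automata for
$\varphi$ and for its negation can be computed in time $t=t(|\varphi|)\ge2$. Then, for
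graph-preserving evaluations, the two qualitative questions are decidable in time
$|\mc|\cdot t^{O(1)}$, and a uniquely solvable system for the probability of $\varphi$ can
be built in time $|\mc|\cdot t^{O(\log t)}$.
\end{corollary}

If $t=2^{|\varphi|^{O(1)}}$, both bounds are $|\mc|\cdot2^{|\varphi|^{O(1)}}$. This is the
case, for example, for Vardi's translation of the temporal fixpoint calculus with past
operators~\cite{Var88}.

\begin{remark}
The size of $B_s$ exceeds the rank of the matrix $([uw\in\lang])_{u,w}$ by at most one,
whichever automata are used to specify $\lang$. If $\lang$ has a fully partitioned
automaton with $n'$ states, then $F$ takes at most $n'$ values, so we never have more
unknowns than the system of~\cite{LLTHZ16}. When such an automaton is at hand, their
construction remains faster, since it is linear in the automaton as well.
\end{remark}

\section{Lower Bounds}

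Let $\mc_0$ be the PMC with states $0$, $1$ and $\#$, each labelled by itself, and initial
state $\#$. From every state it moves to $0$ and to $1$ with probability $p/2$ each, and
to $\#$ with probability $1-p$. The graph-preserving evaluations are the values
$p\in(0,1)$. We show that, over $\mc_0$, a complementary pair with $2^{O(k)}$ states can
count computations that use $2k^2$ bits of memory.

Fix $k\ge1$. Let $\field$ be the field with $4^k$ elements, identified with $\{0,1\}^{2k}$
through a basis over $\mathrm{GF}(2)$. It can be constructed by exhaustive search in time
$2^{O(k)}$. A \emph{configuration} is a tuple $x=(x_1,\dots,x_k)\in\field^k$. A
\emph{history} with $\ell\ge1$ rounds is a sequence $(x^1,y^1),\dots,(x^\ell,y^\ell)$ of
pairs of configurations, written as the word
\[
(x^1_1,y^1_1)\cdots(x^1_k,y^1_k)\;\cdots\;(x^\ell_1,y^\ell_1)\cdots(x^\ell_k,y^\ell_k)
\]
over $\field^2$. It is \emph{consistent} if $x^t=y^{t-1}$ for all $t$, where $y^0=0$. A
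\emph{checker} is a complete deterministic finite automaton over $\field^2$ that accepts
only histories. Put $m_\ell=\ell k(4k+1)$.

\begin{lemma}\label{lem:gadget}
Let $\chk$ be a checker with $\delta$ states, and let $G_\ell$ be the number of consistent
histories with $\ell$ rounds that it accepts. In time $(\delta2^k)^{O(1)}$ one can construct
a complementary pair with $\delta\cdot2^{O(k)}$ states whose language $\lang$ has, in
$\mc_0$, the probability
\[
\frac p2+(1-p)\sum_{\ell\ge1}G_\ell\,\Bigl(\frac p2\Bigr)^{m_\ell+1}.
\]
\end{lemma}

\begin{proof}
A \emph{marked history} carries an additional bit $\sigma^t_i$ on each letter. Writing each
letter with $4k+1$ bits, we regard a marked history with $\ell$ rounds as a binary word of
length $m_\ell$. A \emph{collision} is a position $(t,i)$ with $\sigma^t_i=1$ and
$x^t_i=y^{t-1}_i$. For $b\in\{0,1\}$, let $W_b$ be the set of marked histories without
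collision whose underlying history is accepted by $\chk$ and whose marks sum to $b$ modulo
$2$. For a fixed history,
\[
\sum_{\sigma}(-1)^{\sum_{t,i}\sigma^t_i}\,[\text{no collision}]
=\prod_{t,i}\bigl(1-[x^t_i\neq y^{t-1}_i]\bigr)=[\text{the history is consistent}].
\]
Hence $|W_0\cap\{0,1\}^m|-|W_1\cap\{0,1\}^m|$ is $G_\ell$ for $m=m_\ell$, and is $0$ for all
other $m$.

We next construct nondeterministic finite automata with $\delta\cdot2^{O(k)}$ states for
$W_b$ and for its complement. The format, the parity and acceptance by $\chk$ are checked
deterministically. The presence of a collision is checked by guessing its position and
storing one element of $\field$. It remains to check the absence of collisions.

Fix a round $t$. Let $I=\{i\mid\sigma^t_i=1\}$ and $\Delta_i=x^t_i-y^{t-1}_i$. We claim that
the round has no collision if and only if there are $\alpha\in\field$ and a
$\mathrm{GF}(2)$-linear map $\psi\colon\field\to\mathrm{GF}(2)$ such that
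\begin{equation}\label{eq:hash}
\psi(\alpha^ix^t_i)\neq\psi(\alpha^iy^{t-1}_i)\qquad\text{for all }i\in I .
\end{equation}
Clearly \eqref{eq:hash} excludes a collision. Conversely, suppose that $\Delta_i\neq0$ for
all $i\in I$. For each non-empty $I'\subseteq I$, the polynomial $\sum_{i\in I'}\Delta_iX^i$
is non-zero and has at most $k$ roots. As $k2^k<4^k$, some $\alpha$ is a root of none of
these polynomials. The elements $\alpha^i\Delta_i$, $i\in I$, are then linearly independent
over $\mathrm{GF}(2)$, so some $\psi$ maps them all to $1$. This proves the claim.

The automaton guesses one of the $16^k$ pairs $(\alpha,\psi)$ for round $t$ before it reads
round $t-1$. It records the $k$ bits $\psi(\alpha^iy^{t-1}_i)$ and checks \eqref{eq:hash}
during round $t$. For $t=1$ the guess is made at the start and the recorded bits are $0$.
At most two guesses and two records are stored at any time, so $2^{O(k)}$ states suffice.

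Now let $W=0\,W_0\cup1\,(\{0,1\}^*\setminus W_1)$. Its complement in $\{0,1\}^*$ is
$\overline W=\{\varepsilon\}\cup0\,(\{0,1\}^*\setminus W_0)\cup1\,W_1$. Over
$\Sigma=\{0,1,\#\}$, the languages
\[
\lang=\Sigma\,W\,\#\,\Sigma^\omega\qquad\text{and}\qquad
\Sigma\,\overline W\,\#\,\Sigma^\omega\;\cup\;\Sigma\,\{0,1\}^\omega
\]
are complementary and have \buchi{} automata of the required size. The probability of
$\lang$ is $(1-p)\sum_{v\in W}(p/2)^{|v|}$. The number of words of length $m+1$ in $W$ is
$2^m+G_\ell$ if $m=m_\ell$, and $2^m$ otherwise. Since
$(1-p)\sum_{m\ge0}2^m(p/2)^{m+1}=p/2$, the formula follows.
\qed
\end{proof}

An \emph{affine system} for $\lang$ is a finite linear equation system whose coefficients
and constant terms are affine functions of $p$, subject to two conditions. It has exactly
one solution for each $p\in(0,1)$. The probability of $\lang$ in $\mc_0$ is a fixed affine
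expression in this solution, again with coefficients affine in $p$. The system of
Theorem~\ref{thm:main} is of this kind. The Exponential Time Hypothesis~\cite{IP01} implies
that satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time
$2^{o(\nu)}$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For every sufficiently large $n$, there is a complementary pair with at most $n$
states for whose language every affine system has $n^{\Omega(\log n)}$ unknowns.
\item Under the Exponential Time Hypothesis, no algorithm decides in time $n^{o(\log n)}$,
given a complementary pair with $n$ states, whether its language has probability greater
than $1/4$ in $\mc_0$ with $p=1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Read configurations as integers below $4^{k^2}$, least significant block first. A checker
with $O(k)$ states verifies that $y^t=x^t+1$, without overflow, in every round, and that
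$y^\ell=4^{k^2}-1$ in the last round. It accepts exactly one consistent history, which has
$\ell=4^{k^2}-1$ rounds. Lemma~\ref{lem:gadget} gives a pair with at most $2^{\kappa k}$
states, for a constant $\kappa$, whose probability is a polynomial $\Pi(p)$ of degree
$m_\ell+2$.

Consider an affine system with $N$ unknowns. Its solution at $p=1/2$ is unique, so some $N$
of its equations have a determinant $\Gamma(p)$ with $\Gamma(1/2)\neq0$. Near $p=1/2$,
Cramer's rule expresses each unknown as a polynomial of degree at most $N$ divided by
$\Gamma$, and $\Gamma$ also has degree at most $N$. So $\Pi\cdot\Gamma$ has degree at most
$N+1$, which gives $N\ge m_\ell+1\ge4^{k^2}$. Now take $k=\lfloor(\log n)/\kappa\rfloor$.

2. Take a 3-CNF formula with $\nu$ variables and $j=O(\nu^3)$ distinct clauses. Let
$k=\lceil\sqrt\nu\rceil$, and read the first $\nu$ bits of a configuration as an assignment.
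A checker with $O(k(j+1))$ states accepts the histories with $j+1$ rounds such that, for
$1\le t\le j$, we have $y^{t+1}=x^{t+1}$ and $x^{t+1}$ satisfies clause $t$. The first round
is unrestricted. This checker accepts a consistent history if and only if the formula is
satisfiable. Lemma~\ref{lem:gadget} gives, in time $2^{O(\sqrt\nu)}$, a pair with
$n=2^{O(\sqrt\nu)}$ states whose probability at $p=1/2$ exceeds $1/4$ exactly in that case.
An algorithm with running time $n^{o(\log n)}$ would decide satisfiability in time
$2^{o(\nu)}$.
\qed
\end{proof}

\section{Conclusion}

For graph-preserving evaluations, the equation system of~\cite{LLTHZ16} extends from fully
partitioned automata to unambiguous automata and to arbitrary complementary pairs, and its
construction stays linear in the Markov chain. For pairs, the qualitative questions take
polynomial time, while affine systems for the exact probability have $n^{\Theta(\log n)}$
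unknowns in the worst case. The algorithms have not been implemented. Our search for stable
words is sequential, and we leave open whether the qualitative questions for pairs can be
decided in polylogarithmic space.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:compute}}

Fix a BSCC $K$ with edge set $E_K$. Let $e\in C_K$ be non-empty with $h(e)$ idempotent. For
each type of specification we give a \emph{test} that takes $h(e)$ as input and runs in time
$|E_K|\cdot n^{O(1)}$. It either reports correctly that $e$ is stable, or returns $h(exe)$
for some $x\in C_K$ such that the idempotent power of $h(exe)$ differs from $h(e)$.

Such a test proves the lemma. Start with a power $e$ of the word of a simple cycle through
$s_K$ such that $h(e)$ is idempotent. As long as the test returns some $h(exe)$, replace $e$
by a power $e'$ of $exe$ such that $h(e')$ is idempotent. Only the matrices are stored, and
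they are computed by (F3). Since $e'$ begins and ends with $e$, we have $h(e')\le h(e)$, and
the test guarantees that the inequality is strict. By (F4) with $N=2n$, there are $O(n^2)$
rounds. The sets $E_K$ are disjoint, so the total time is $|\mc|\cdot n^{O(1)}$.

\paragraph{The Test for Complementary Pairs.}
We use the rivals from the proof of Lemma~\ref{lem:factor}. They are computed once, in time
$|\Sigma|\cdot n^{O(1)}$. A \emph{violation} consists of two rivals $p$ and $q$, in either
order, a state $g$ and a word $x\in C_K$ such that
\[
p\in\acc(e^\omega)\qquad\text{and}\qquad q\run{exe}g\arun{exe}g .
\]
Given a violation, choose $u$ with $p,q\in R(u)$. One automaton of the pair accepts
$ue^\omega$ and the other accepts $u(exe)^\omega$. So $(exe)^\omega\not\equiv e^\omega$, and
by (F1) no positive power of $h(exe)$ equals $h(e)$.

Conversely, suppose that $e$ is not stable. Then there are $u\in\Sigma^*$ and $x\in C_K$ such
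that exactly one of $ue^\omega$ and $u(exe)^\omega$ lies in $\lang$. The positive powers of
$exe$ lie in $eC_Ke$, so we may assume that $h(exe)$ is idempotent. As the pair is
complementary, one automaton accepts $ue^\omega$ and the other accepts $u(exe)^\omega$. Let
$p$ and $q$ be the states of the two accepting runs after $u$. They are rivals, and (F2)
provides $g$. So a violation exists.

To search for one, consider the graph with vertex set $K\times(Q\times\{0,1\})^2$ and an edge
from $(s,\eta,\zeta)$ to $(t,\eta',\zeta')$ whenever $(s,t)\in E_K$ and $h(\lambda(s))$ has
entry $1$ at both $(\eta,\eta')$ and $(\zeta,\zeta')$. Compute $\acc(e^\omega)$ by (F2). For
each $q$ that has a rival in this set, and for each $g$, run a breadth-first search from the
sources to the targets, where a vertex $(s_K,\eta,\zeta)$ is
\begin{itemize}
\item a source if $h(e)$ has entry $1$ at $((q,1),\eta)$ and at $((g,0),\zeta)$;
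\item a target if $h(e)$ has entry $1$ at $(\eta,(g,1))$ and at $(\zeta,(g,1))$.
\end{itemize}
The paths from a source to a target, including those of length $0$, spell exactly the words
$x\in C_K$ with $q\run{exe}g\arun{exe}g$. A shortest one has at most $4n^2|K|$ edges, so
$h(exe)$ can be computed within the time bound. If no search succeeds, then $e$ is stable.

\paragraph{The Test for Unambiguous Automata.}
We may assume from the outset that every state lies on an accepting run from $Q_0$. The other
states are removed in time $|\Sigma|\cdot n^{O(1)}$, and if none remains then $\lang$ is empty
and all claims are trivial. Now there is at most one run between two given states on a given
finite word, since two such runs would extend to two accepting runs on one word. Hence the
Boolean product of two matrices $h(x)$ and $h(y)$ equals their product over $\mathbb{Q}$.

We use the column-row decomposition of an idempotent from the theory of codes~\cite{BPR10},
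and include its proof. Let $H=h(e)$ and $\Phi=\{i\mid H_{ii}=1\}$. Let $U$ consist of the
columns of $H$ indexed by $\Phi$, and $Z$ of the rows indexed by $\Phi$. Then $ZU$ is the
$\Phi\times\Phi$ submatrix of $H^2=H$. If $H_{ij}=1$ for distinct $i,j\in\Phi$, then
$(H^2)_{ij}\ge H_{ii}H_{ij}+H_{ij}H_{jj}=2$, which is impossible. So $ZU$ is the identity,
and $UZ$ is idempotent. Since $HU=U$ and $ZH=Z$, the matrix $H-UZ$ is idempotent as well. Its
trace is $|\Phi|-|\Phi|=0$, so $H=UZ$.

If $\Phi=\emptyset$, then $h(exe)=0=h(e)$ for all $x$, and $e$ is stable by (F1). Otherwise,
for $x\in C_K$ put $Y(x)=Z\,h(x)\,U$, a matrix of non-negative integers. For $j\ge1$ we have
$h(exe)^j=U\,Y(x)^jZ$. Thus $h(exe)^j=H$ if and only if $Y(x)^j$ is the identity. A
non-negative integer matrix has such a power if and only if it is a permutation matrix, that
is, if and only if all its row sums and column sums are $1$. If this holds for every
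$x\in C_K$, then $e$ is stable by (F1). If it fails for some $x$, then the test may return
$h(exe)$.

The conditions on the row and column sums are affine in $h(x)$. It therefore suffices to check
them on a subset of $h(C_K)$ with the same affine hull. To find one, maintain for each $t\in K$
an affinely independent set of matrices $h(\word(\rho))$, where $\rho$ is a path from $s_K$ to
$t$. Start with the identity matrix at $s_K$. Whenever a matrix $X$ is inserted at a state $s$,
consider each edge $(s,t)$, and insert $X\,h(\lambda(s))$ at $t$ unless it lies in the affine
hull of the matrices already there. By induction on the length of $\rho$, the final hull at
$t$ contains $h(\word(\rho))$ for every path $\rho$ from $s_K$ to $t$. Each edge is considered
at most $4n^2+1$ times, and all the matrices have entries $0$ and $1$. So the set at $s_K$ is
found in time $|E_K|\cdot n^{O(1)}$.
\qed

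\end{document}
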